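# A structure-adaptive oracle inequality for the high-dimensional Gaussian FMR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite mixture of regression (FMR) model, many covariates may act identically in all subpopulations while only a few separate them. Suppose there are $n$ observations, $p$ covariates, $s$ nonzero coefficients and $j_1$ heterogeneous covariates, and let $L=\log(p\vee n)$. The oracle inequality of Liu et al. (2020) has rate at best $sL\log^3n/n$, however small $j_1$ is. A refitted estimate is developed for the two-component Gaussian model. It is analyzed for $sL\le n$ under a bounded fixed design, bounded parameters, a restricted eigenvalue condition, and the identifiability conditions behind the earlier result. Its excess risk is $O(sL/n)$, and it estimates the contrast between the subpopulations, their scales and their weights with squared error

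$$O\{(j_1+1)L/n+(sL/n)^2\}.$$

This rate is minimax optimal when $j_1\ge2$, $s\ge3$, $p\ge\max(n,s^3)$ and $sL^2/n$ is small. An example shows that the original estimate does not attain it. Without identifiability, and for any fixed number of components, the same rate is obtained for the centered conditional density, with heterogeneity defined through the unscaled coefficients. The estimates involve combinatorial search. In the identifiable case, a convex refit suffices if $s^2L\le n$ or $j_1$ is bounded.

**Keywords:** Finite mixture of regression model; Structure of covariate effect; Oracle inequality; Minimax rate

## 1. Introduction

FMR models describe data drawn from unobserved subpopulations that follow different regressions. With many covariates, two questions arise: which covariates affect the response, and which of them make the subpopulations differ.

Much of the literature concerns the first question. Khalili and Chen (2007) studied penalized likelihood with a fixed number of covariates. Städler et al. (2010) proved a high-dimensional oracle inequality for the Lasso with rate $sL\log^3n/n$. Zhang et al. (2020) and Wang et al. (2024) analyzed penalized EM algorithms, with errors again governed by the total sparsity. Khalili et al. (2026) obtained selection consistency in overspecified mixtures with fixed $p$.

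The second question was taken up by Liu et al. (2020). They called an important covariate *homogeneous* if its effect is shared by the subpopulations, and *heterogeneous* otherwise, and they added a penalty that encourages equal effects. Their theorem retains the bound of Städler et al. (2010), plus a term for the new penalty. They noted that it shows no advantage from using the structure. Li et al. (2022) proved estimation and selection consistency for a related decomposition into common and cluster-specific effects. The closest result on differences of effects is that of Zhang et al. (2020), who obtained asymptotic normality for single coordinates. It requires a Gaussian design, a known common variance, strong separation, a good initial value, and $s\log p\log n=o(\sqrt n)$.

In this article, we determine how much the structure is worth. Under the conditions in Section 2.3, the heterogeneity can be estimated with squared error of order $(j_1+1)L/n+(sL/n)^2$, while the overall oracle inequality is kept and sharpened. Homogeneous covariates therefore cost only a second-order term. For instance, if $j_1$ is bounded, $s\asymp\sqrt n$ and $p$ is polynomial in $n$, the bound improves from $n^{-1/2}$ to $n^{-1}$, up to logarithms. In the range stated in Theorem 2, neither term can be reduced.

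Several ingredients are borrowed. Second-order nuisance error is the principle behind orthogonal scores and pseudo-outcome regression (Chernozhukov et al., 2018; Foster and Syrgkanis, 2023; Kennedy, 2023). In the sparse version of Nekipelov et al. (2022), the nuisance term is multiplied by the sparsity of the target. Other general bounds typically use sample splitting and a fourth-moment bound on the nuisance error, which a restricted eigenvalue condition does not supply. We avoid both by making the nuisance estimate accurate under many reweightings of the sample at once. The criterion for this adapts the minimax regret criterion of Agarwal and Zhang (2022), with the integrated squared error loss of Scott (2001). The lower bound adapts the construction of Ingster et al. (2010) for sparse regression with unknown variance.

Section 2 presents the estimate, its computation and its properties. Section 3 compares it analytically with the original estimate, and Section 4 removes identifiability. Section 5 discusses limitations. All proofs are in Appendix A.

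## 2. Methods

### 2.1. Data, model, and estimation

Let $y_1,\dots,y_n$, $n\ge3$, be independent responses at fixed covariates $x_1,\dots,x_n\in\mathbb R^p$, the rows of $X$. Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$, and put

$$\lambda=\sqrt{L/n}.$$

Let $\varphi$ be the standard normal density. For $\psi=(a_1,a_2,\eta)$, with $\eta=(\rho_1,\rho_2,\mu_1)$ and $\mu_2=1-\mu_1$, define

$$f_\psi(y)=\sum_{q=1}^2\mu_q\rho_q\varphi(\rho_qy-a_q).$$

For $\theta=(\phi_1,\phi_2,\eta)$, set $\phi=(\phi_1,\phi_2)$ and $\psi_i(\theta)=(x_i^T\phi_1,x_i^T\phi_2,\eta)$. The density of $y_i$ is $f_{\psi_i^*}$, where $\psi_i^*=\psi_i(\theta^*)$. This is the parameterization of Städler et al. (2010): $\rho_q=1/\sigma_q$ and $\phi_q=\beta_q/\sigma_q$.

The *contrast* is $\delta=\phi_1-\phi_2$. The support $J_1$ of $\delta^*$ is the set of heterogeneous covariates, and $j_1=|J_1|$. Let $S=\{(q,j):\phi^*_{qj}\ne0\}$, and let $s\ge1$ be an upper bound on $|S|$. Error in the heterogeneity is measured by

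$$\mathcal H(\theta)=\|X(\delta-\delta^*)\|_n^2+\|\eta-\eta^*\|_2^2 .$$

We start from the estimate analyzed by Liu et al. (2020),

$$\hat\theta\in\arg\min_{\theta\in\Theta}\Big\{-\frac1n\sum_i\log f_{\psi_i(\theta)}(y_i)+\lambda_1\|\phi\|_1+\lambda_2\sum_jP_\tau(\delta_j)\Big\}.\tag{1}$$

Here $P_\tau(u)=1-e^{-u^2/\tau}$ for $\tau>0$, $P_0(u)=1\{u\ne0\}$, and $\Theta$ is given in Condition 1. It is refitted in three steps.

**Step 1 (reweighting).** For each $J\subseteq\{1,\dots,p\}$, let $V_J$ be spanned by the constant vector and the columns of $X$ in $J$. Fix a $1/2$-net of its $\|\cdot\|_n$-unit sphere with at most $5^{|J|+1}$ points. Let $\Omega$ list all pairs $(\omega,d)$, where $\omega$ is in the net for some $J$ and $d=\sqrt{|J|+1}$. Define

$$\ell(y,\psi)=\tfrac12\int f_\psi^2-f_\psi(y),\qquad \mathcal L_\omega(\theta)=\frac1n\sum_i|\omega_i|\,\ell(y_i,\psi_i(\theta)).$$

Let $\bar\theta$ minimize over $\Theta$ the continuous, coercive function

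$$G(\theta)=\max_{(\omega,d)\in\Omega}\sup_{\theta'\in\Theta}\big\{\mathcal L_\omega(\theta)-\mathcal L_\omega(\theta')-\lambda_1\|\theta'-\hat\theta\|_1-\lambda_1d\big\}+2\lambda_1\|\theta-\hat\theta\|_1.\tag{2}$$

**Step 2 (pseudo-responses).** Let $M(\psi)=\int\nabla f_\psi\nabla f_\psi^T$, with gradients taken in $\psi$. Obtain $M_\Lambda(\psi)$ by raising every eigenvalue below a constant $\Lambda>0$ to $\Lambda$. Put

$$Z(y,\psi)=\psi-M_\Lambda(\psi)^{-1}\nabla\ell(y,\psi),\qquad Z_i=Z(y_i,\psi_i(\bar\theta))\in\mathbb R^5 .$$

**Step 3 (structured regression).** With $Z^\delta=(Z_{i1}-Z_{i2})_{i\le n}$, let

$$\tilde\delta\in\arg\min_{\delta}\big\{\|Z^\delta-X\delta\|_n^2+\lambda_1\|\delta\|_1+\lambda_3\|\delta\|_0\big\}.\tag{3}$$

Let $\tilde\eta$ be the average of $(Z_{i3},Z_{i4},Z_{i5})$, projected onto the box $\mathcal B_0$ defined in Section 2.3. The final estimate is $\tilde\theta=(\hat\phi_1,\hat\phi_1-\tilde\delta,\tilde\eta)$.

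**Rationale.** The mean of $Z(y_i,\psi)$ is $\psi_i^*+O(\|\psi-\psi_i^*\|_2^2)$, so Step 2 turns the mixture into linear regressions. The one for the contrast has only $j_1$ active covariates. Its bias matters only through inner products with sparse directions $\omega$. Step 1 controls exactly these quantities, namely $n^{-1}\sum_i|\omega_i|\,\|\psi_i(\bar\theta)-\psi_i^*\|_2^2$.

### 2.2. Computation

Like (1), the refit is defined by global minimization, and no efficient algorithm is claimed for (2) or (3). There is also a *convex refit*. It skips Step 1, evaluates the pseudo-responses at $\hat\theta$, and replaces the two penalties in (3) by $\lambda_4\|\delta\|_1$. This takes $n$ operations on $5\times5$ matrices and one Lasso fit. Its guarantee is Proposition 1.

### 2.3. Statistical properties

For $K\ge1$, let $\mathcal B_0=[e^{-K},e^K]^2\times[e^{-K},1-e^{-K}]$ and $\mathcal B=[-K,K]^2\times\mathcal B_0$. Let $I(\psi)$ be the Fisher information, and define the excess risks

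$$\varepsilon(\psi|\psi^*)=\int f_{\psi^*}\log\frac{f_{\psi^*}}{f_\psi},\qquad\bar\varepsilon(\theta|\theta^*)=\frac1n\sum_i\varepsilon(\psi_i(\theta)|\psi_i^*).$$

**Condition 1.** *All $|x_{ij}|\le1$, and $\theta^*\in\Theta=\{\theta:\psi_i(\theta)\in\Psi\text{ for all }i\}$, where $\Psi\subseteq\mathcal B$ is compact.*

**Condition 2.** *For some $k\ge1$, $\|\phi_{S^c}\|_1\le6\|\phi_S\|_1$ implies $\|\phi_S\|_2^2\le k^2\sum_q\|X\phi_q\|_n^2$.*

**Condition 3.** *For all $i$ and $\psi\in\Psi$, $\varepsilon(\psi|\psi_i^*)\ge c_0^{-2}\|\psi-\psi_i^*\|_2^2$, and the eigenvalues of $I(\psi_i^*)$ are at least $c_0^{-2}$.*

Conditions 1 and 2 follow Liu et al. (2020), except that we also bound the covariates and keep $\mu_2$ away from zero. Condition 3 is implicit in their theorem. Its constant $c_0$ comes from Lemma 1 of Städler et al. (2010), which assumes the information bound and concludes the quadratic margin. The subset $\Psi$ serves to fix the labels. For example, Condition 3 holds for every $\theta^*\in\Theta$ if

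$$\Psi=\Psi_\kappa=\{\psi\in\mathcal B:\rho_1-\rho_2\ge\kappa\},\qquad\kappa>0.$$

**Theorem 1.** *Assume Conditions 1–3 and $sL\le n$. Take $\lambda_1=C_1\lambda$, $0\le\lambda_2\le\lambda_1^2$, $\lambda_3=C_2\lambda^2$ and any $\tau\ge0$. Here $1/\Lambda$, $C_1$ and $C_2$ are chosen in turn as sufficiently large constants depending only on $K$ and $c_0$. There is a constant $C=C(K,c_0,k)$ such that, with probability at least $1-C/(p\vee n)$,*

$$\bar\varepsilon(\theta|\theta^*)+\lambda\|\theta-\theta^*\|_1\le C\,\frac{sL}{n}\qquad\text{for }\theta\in\{\hat\theta,\tilde\theta\},\tag{4}$$

*and*

$$\mathcal H(\tilde\theta)+\lambda\|\tilde\delta-\delta^*\|_1+\lambda^2\|\tilde\delta\|_0\le C\Big\{\frac{(j_1+1)L}{n}+\Big(\frac{sL}{n}\Big)^2\Big\}.\tag{5}$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $s\ge3$, $2\le j\le s$, $p\ge\max(n,s^3)$ and $sL^2\le cn$. Take $K=2$ and $\Psi=\Psi_{1/2}$. Then there is a design $X\in\{-1,1\}^{n\times p}$ that satisfies Condition 2 with $k^2=8$ whenever $|S|\le s$, and for which*

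$$\inf_{\check\delta}\ \sup_{\theta^*\in\Theta:\,|S|\le s,\ j_1\le j}P\Big[\|X(\check\delta-\delta^*)\|_n^2\ge c\Big\{\frac{jL}{n}+\Big(\frac{sL}{n}\Big)^2\Big\}\Big]\ge\frac14 .$$

*The infimum is over all estimates.*

**Proposition 1.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-C/(p\vee n)$. Start the convex refit at any $\hat\theta\in\Theta$ satisfying (4), with $\lambda_4=C_3(\lambda+s\lambda^2)$ and $C_3$ sufficiently large. Its heterogeneity error $\mathcal H$ is at most a constant times $(j_1+1)\{L/n+(sL/n)^2\}$.*

**Remarks.** Inequality (4) contains both conclusions of Liu et al. (2020), on the excess risk and on the noise coefficients, without the extra powers of $\log n$. This sharpening uses standard contraction arguments. The main contribution is (5), together with Theorem 2. For $\mathcal H$, the earlier theorem gives only $O(sL\log^3n/n+\lambda_2j_1)$.

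The tunings in Theorem 1 do not involve $s$, $j_1$ or $k$. If $s^2L\le(j_1+1)n$, then $s$ drops out of (5), and at most $C(j_1+1)$ covariates are declared heterogeneous. In that range $\|\tilde\delta-\delta^*\|_\infty\le C(j_1+1)\lambda$. Thresholding at this level recovers $J_1$ whenever all nonzero contrasts exceed twice the level in absolute value.

The convex refit attains the rate for $\mathcal H$ in (5) if $s^2L\le n$ or $j_1$ is bounded. Otherwise, the full refit removes a factor $j_1+1$ from the second-order term.

## 3. Comparison with the original estimate

The improvement cannot be obtained by a sharper analysis of (1). Let $p=4^t$ divide $n$, and let $X$ consist of $n/p$ stacked copies of the Hadamard matrix $(\mathbf 1\mathbf 1^T-2I_4)^{\otimes t}$. Then $X^TX/n$ is the identity, and every row sums to $\sqrt p$. Take

$$\phi_1^*=\phi_2^*=p^{-1/2}\mathbf 1,\qquad\eta^*=(1+\kappa,1,1/2),\qquad K=2,\qquad\Psi=\Psi_{\kappa/2}.$$

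Conditions 1–3 hold, with $s=2p$ and $j_1=0$.

**Proposition 2.** *There are absolute constants $\kappa,c,p_0>0$ such that the following holds in this example. If $p\ge p_0$ and $C_1\lambda\le\lambda_1\le c/\sqrt s$, then, for every $\lambda_2\ge0$ and $\tau\ge0$,*

$$P\{\mathcal H(\hat\theta)\ge c\,s\lambda_1^2\}\ge3/4 .$$

For large $n$, this range includes every tuning for which the bound of Liu et al. (2020) tends to zero. The case $\lambda_2=0$ is the Lasso of Städler et al. (2010). These estimates have error at least of order $sL/n$, while the refit has error $O\{L/n+(sL/n)^2\}$. The cause is that shrinkage of the homogeneous effects passes into the heterogeneity parameters at first order.

## 4. Analysis without identifiability

Condition 3 fails if the variances are equal and $x_i^T\delta^*=0$ for even one $i$. We now drop it. For a fixed $Q$, suppose that

$$y_i\sim\sum_{q=1}^Q\mu_qN(x_i^T\beta_q,\sigma_q^2).$$

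Weights may vanish and components may coincide. In this section, $J_1$ is the set of $j$ for which $\beta_{1j},\dots,\beta_{Qj}$ are not all equal, and $j_1=|J_1|$. This agrees with Section 2 when the variances are equal.

Let $\beta^*=\sum_q\mu_q\beta_q$. The identifiable description of the heterogeneity is the density $g_i^*$ of $y_i-x_i^T\beta^*$, which does not involve the homogeneous effects. For tuples $g=(g_1,\dots,g_n)$, put

$$D(g,g')^2=\frac1n\sum_i\|g_i-g_i'\|_2^2 ,$$

where norms and inner products of functions are those of $L^2(\mathbb R)$.

**Condition 4.** *All $|x_{ij}|\le1$, $|x_i^T\beta_q|\le K$ and $|\log\sigma_q|\le K$. The vector $\beta^*$ is supported in a set $T$, with $|T|\le s$, for which*

$$\|u_{T^c}\|_1\le2\|u_T\|_1\quad\Longrightarrow\quad\|u_T\|_2^2\le2k^2\|Xu\|_n^2.\tag{6}$$

For each $J$, consider the tuples $g_i=\sum_q\pi_qN(z_{iq},v_q^2)$. Here $\pi$ is a probability vector, $|\log v_q|\le K$, and each $z_{\cdot q}$ lies in the span of the columns in $J$ and has entries in $[-2K,2K]$. By a volume argument, this class has a $1/n$-net $\mathcal G_J$, in the metric $\max_i\|g_i-g_i'\|_2$, with at most $(Cn)^{Q(|J|+2)}$ members. The candidates are the members of these nets. Set $d_g^2=1+\min\{|J|:g\in\mathcal G_J\}$.

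Let $\hat\beta$ minimize $\|y-X\beta\|_n^2+\lambda_1\|\beta\|_1$ over $\Theta=\{\beta:\|X\beta\|_\infty\le K\}$. Obtain $\bar\beta$ from $\hat\beta$ by (2), with $\psi_i(\beta)=x_i^T\beta$ and $\ell(y,\psi)=(y-\psi)^2$. The list $\Omega$ now has one entry for each ordered pair of distinct candidates:

$$\omega_i=\|g_i-g_i'\|_2/D(g,g'),\qquad d^2=d_g^2+d_{g'}^2 .$$

Write $t_i=g_i-g_i'$, with derivative $\partial t_i$, and let $\bar g_i=(g_i+g_i')/2$ and $R_i=y_i-x_i^T\bar\beta$. Define

$$\mathcal T(g,g')=\frac1n\sum_i\{t_i(R_i)-\langle t_i,\bar g_i\rangle-\langle\partial t_i,\bar g_i\rangle R_i\}.$$

The last term cancels the first-order effect of estimating the mean. Following the minimax selection rule of Baraud et al. (2017), let $\tilde g$ minimize

$$\Upsilon(g)=\max_{g'}\{\mathcal T(g',g)-\lambda_3d_{g'}^2\}+\lambda_3d_g^2 .$$

**Theorem 3.** *Assume Condition 4 and $1\le s\le n/L$. Take $\lambda_1=C_1\lambda$ and $\lambda_3=C_2\lambda^2$, with $C_1$ and then $C_2$ sufficiently large, depending only on $K$ and $Q$. For a constant $C=C(K,Q,k)$, with probability at least $1-C/(p\vee n)$,*

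$$D(\tilde g,g^*)^2+\frac1n\sum_i\Big(\int|\tilde g_i-g_i^*|\Big)^2\le C\Big\{\frac{(j_1+1)L}{n}+\Big(\frac{sL}{n}\Big)^2\Big\}.$$

*For the dimensions and design of Theorem 2, with $Q=K=2$, this rate for $D^2$ is minimax optimal, even if $\sigma_1=\sigma_2$ is assumed.*

## 5. Discussion

The structure of covariate effects changes the rate at which heterogeneity can be learned. Under the stated conditions, homogeneous effects contribute only $(sL/n)^2$. This term cannot be removed, because many weak shared effects are indistinguishable from extra noise.

Several questions remain. We do not know whether (5) can be attained in polynomial time over the whole range, even from a good initial estimate. Optimality is proved only in the range of Theorem 2. The signal condition for recovering $J_1$ is sufficient and is not claimed to be sharp. The tuning constants are theoretical, and no numerical study has been conducted.

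## Appendix A. Proofs

Constants $c,C>0$ may change between occurrences. They never depend on $n$, $p$, $s$ or $j_1$.

### A.1. Preliminary lemmas

**Lemma 1.** *Under Conditions 1 and 3, for sufficiently small $\Lambda=\Lambda(K,c_0)$ and all $i$:*

*(a) $\|f_\psi-f_{\psi_i^*}\|_2^2\ge\Lambda\|\psi-\psi_i^*\|_2^2$ on $\Psi$, and $M_\Lambda(\psi_i^*)=M(\psi_i^*)$.*

*(b) On $\mathcal B$, $\ell$ and $Z$ are bounded and Lipschitz in $\psi$, uniformly in $y$, and $\|EZ(y_i,\psi)-\psi_i^*\|_2\le C\|\psi-\psi_i^*\|_2^2$.*

*(c) $\varepsilon(\psi|\psi_i^*)\le C\|\psi-\psi_i^*\|_2^2$ on $\mathbb R^2\times\mathcal B_0$.*

*Moreover, Condition 1 with $\Psi=\Psi_\kappa$ implies Condition 3 with $c_0=c_0(K,\kappa)$.*

*Proof.* On $\mathcal B$, $f_\psi$ and its first three $\psi$-derivatives are bounded by $Ce^{-cy^2}$, and $\|\nabla\log f_\psi\|_2\le C(1+y^2)$.

(a) Write $f=f_\psi$ and $f^*=f_{\psi_i^*}$. The excess risk is the integral of

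$$f^*\log(f^*/f)-f^*+f\le\min\big\{(f-f^*)^2/f,\ \tfrac12(f\vee f^*)\log^2(f/f^*)\big\}.$$

By the second bound, there is $y_0=y_0(K,c_0)$ such that $|y|>y_0$ contributes at most $\|\psi-\psi_i^*\|_2^2/(2c_0^2)$. On $|y|\le y_0$, $f$ is bounded below, so the first bound and Condition 3 give the first claim. Splitting $v^TI(\psi_i^*)v=\int(v^T\nabla f^*)^2/f^*$ in the same way gives $v^TM(\psi_i^*)v\ge\Lambda\|v\|_2^2$.

(b) Raising eigenvalues to $\Lambda$ is the Frobenius projection onto a convex set. Hence $M_\Lambda^{-1}$ is bounded and Lipschitz, which gives the first claim. The second follows from (a) and

$$E\nabla\ell(y_i,\psi)=\int\nabla f_\psi\,(f_\psi-f^*)=M(\psi_i^*)(\psi-\psi_i^*)+O(\|\psi-\psi_i^*\|_2^2).$$

(c) By the log-sum inequality, $\varepsilon$ is at most the divergence between the weights plus

$$\sum_q\mu_q^*\Big\{\log\frac{\rho_q^*}{\rho_q}+\frac12\Big(\frac{\rho_q^2}{\rho_q^{*2}}-1\Big)+\frac12\Big(a_q-\frac{\rho_q}{\rho_q^*}a_q^*\Big)^2\Big\}.$$

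Both are $O(\|\psi-\psi_i^*\|_2^2)$.

For the last assertion, $v^T\nabla f_\psi$ is a sum of two Gaussian densities with different variances, each multiplied by a quadratic. If it vanishes, both quadratics vanish. Their coefficients of $y^2$, $y$ and $1$ show in turn that the $\rho$, $a$ and $\mu$ coordinates of $v$ are zero. Thus $I$ is uniformly positive definite on the compact set $\Psi_\kappa$, and Taylor expansion gives the margin near the diagonal. Away from the diagonal, $\varepsilon$ is continuous and positive, since normal mixtures are identifiable and $\rho_1>\rho_2$ fixes the labels. Compactness completes the proof. ∎

The next two lemmas apply to both Sections 2 and 4, with $\theta=\beta$ in the latter. In both settings the $y_i$ are uniformly sub-Gaussian, and

$$\|\psi_i(\theta)-\psi_i^*\|_2\le\min(\|\theta-\theta^*\|_1,C),\qquad\theta\in\Theta.\tag{A.1}$$

Conditions on functions of $\psi$ are required only on $\psi_i(\Theta)$.

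**Lemma 2.** *Let $L\le n$, $\|w\|_n\le1$ and $\alpha\in\{1,2,4\}$. Let $h_i(y,\psi)$ be nonrandom functions, Lipschitz in $\psi$ with constant $w_i(1+|y|)^\alpha$. Put*

$$\nu(\theta)=\frac1n\sum_i\{h_i(y_i,\psi_i(\theta))-Eh_i(y_i,\psi_i(\theta))\},\qquad N(a)=\sup_{\theta\in\Theta:\,\|\theta-\theta^*\|_1\le a}|\nu(\theta)-\nu(\theta^*)|.$$

*(a) $EN(a)\le Ca\lambda$.*

*(b) Suppose $\alpha=1$ and $|h_i(y,\psi_i^*)|\le w_i(1+|y|)$. For $t\ge L$, with probability at least $1-4e^{-t}$,*

$$|\nu(\theta)|\le C\big(\lambda\|\theta-\theta^*\|_1+\sqrt{t/n}\big)\quad\text{for all }\theta\in\Theta.$$

*(c) Suppose $\alpha=2$ and all $w_i=1$. With probability at least $1-Ce^{-L}$,*

$$|\nu(\theta)-\nu(\theta^*)|\le C\lambda(\|\theta-\theta^*\|_1+\lambda)\quad\text{for all }\theta\in\Theta.$$

*Proof.* We use the contraction inequality of Maurer (2016). If $|F_i(\theta)-F_i(\theta')|\le\|v_i(\theta)-v_i(\theta')\|_2$, then, for independent random signs,

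$$E\sup_\theta\sum_i\epsilon_iF_i(\theta)\le\sqrt2\,E\sup_\theta\sum_{i,l}\epsilon_{il}v_{il}(\theta).$$

Symmetrize, and apply this conditionally on $y$ with $v_i=w_i(1+|y_i|)^\alpha(\psi_i(\theta)-\psi_i^*)$. The resulting process is linear in $\theta-\theta^*$. Its at most $2p+3$ coefficients are Rademacher sums with weights bounded by $w_i(1+|y_i|)^\alpha/n$. The maximal inequality gives

$$EN(a)\le Ca\lambda\,E\|w(1+|y|)^\alpha\|_n\le Ca\lambda .$$

By (A.1), the $i$th Doob martingale increment of $N(a)$ is at most $C(a\wedge1)w_i(1+|y_i|)^\alpha/n$ in absolute value. For $\alpha=1$ the increments are conditionally sub-Gaussian. Therefore, for each integer $m\ge0$,

$$N(2^m)\le C2^m\lambda+C\sqrt{(t+m)/n}$$

with probability at least $1-e^{-t-m}$. Also, $|\nu(\theta^*)|\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$. Take a union bound, and use the least $m$ with $2^m\ge\|\theta-\theta^*\|_1$. Since $\sqrt{m/n}\le2^m\lambda$ and $\lambda\le\sqrt{t/n}$, (b) follows.

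In (c), the increments are conditionally sub-exponential with scale $Ca/n$. Bernstein's inequality gives $N(a)\le Ca\lambda$ with probability at least $1-e^{-2L}$. Apply this to the $O(\log n)$ values $a=2^m\lambda\le2/\lambda$. For $\|\theta-\theta^*\|_1>1/\lambda$, use $|\nu(\theta)-\nu(\theta^*)|\le Cn^{-1}\sum_i(1+y_i^2)\le C$, which holds with probability at least $1-e^{-n}$. ∎

In (b), the confidence level is added to the $\ell_1$ term and does not multiply it. This is what keeps $j_1$ out of the second-order term.

**Lemma 3.** *Consider (2), and suppose that the following hold.*

*(i) $\ell$ is $C(1+|y|)$-Lipschitz in $\psi$, and $E\ell(y_i,\psi)-E\ell(y_i,\psi_i^*)\ge c\|\psi-\psi_i^*\|_2^2$.*

*(ii) Each entry of $\Omega$ has $\|\omega\|_n=1$ and $d\ge1$, and $\sum_\Omega e^{-C'Ld^2}\le e^{-L}$ for a constant $C'\ge1$.*

*(iii) Attached to each entry are nonrandom functions $h_i$ whose absolute values and Lipschitz constants in $\psi$ are at most $C|\omega_i|(1+|y|)$, and*

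$$|Eh_i(y_i,\psi)|\le C|\omega_i|(\|\psi-\psi_i^*\|_2^2+\lambda).$$

*Let $\lambda_1=C_1\lambda$ with $C_1$ sufficiently large, and let $A=\|\hat\theta-\theta^*\|_1$. With probability at least $1-8e^{-L}$, every entry satisfies*

$$\Big|\frac1n\sum_ih_i(y_i,\psi_i(\bar\theta))\Big|\le C\lambda(A+d).$$

*Proof.* Let $\mathcal E_\omega(\theta)=E\{\mathcal L_\omega(\theta)-\mathcal L_\omega(\theta^*)\}\ge0$. Apply Lemma 2(b) with $t=C'Ld^2$, both to the weighted loss differences and to the $h_i$. With the stated probability, the resulting bounds hold for all entries and all $\theta$. In particular,

$$|\mathcal L_\omega(\theta)-\mathcal L_\omega(\theta^*)-\mathcal E_\omega(\theta)|\le\lambda_1(\|\theta-\theta^*\|_1+d).$$

This and the triangle inequality give $G(\theta^*)\le3\lambda_1A$. Put $\bar A=\|\bar\theta-\theta^*\|_1$. Choosing $\theta'=\theta^*$ in (2) gives, for every entry,

$$G(\bar\theta)\ge\mathcal E_\omega(\bar\theta)-\lambda_1(\bar A+d)-\lambda_1A-\lambda_1d+2\lambda_1(\bar A-A).$$

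Since $G(\bar\theta)\le G(\theta^*)$,

$$\mathcal E_\omega(\bar\theta)+\lambda_1\bar A\le6\lambda_1A+2\lambda_1d .$$

The centered part of the sum in the lemma is at most $C\lambda(\bar A+d)$. By (i) and (iii), its mean part is at most $C\mathcal E_\omega(\bar\theta)+C\lambda$. ∎

**Lemma 4.** *(a) Condition 2 implies (6) for $T=J_1$.*

*(b) Suppose (6) holds, $b^*$ is supported in $T$, and $\|X^T(z-Xb^*)/n\|_\infty\le\lambda'/6$. Let $b^*+u$ minimize $\|z-Xb\|_n^2+\lambda'\|b\|_1$ over a set containing $b^*$. Then $\|Xu\|_n^2\le4k^2|T|\lambda'^2$ and $\|u\|_1\le8k^2|T|\lambda'$.*

*Proof.* (a) Take $\phi=(u,u)$. Each $j\in J_1$ has $(q,j)\in S$ for some $q$. Hence $\|\phi_S\|_1\ge\|u_T\|_1$ and $\|\phi_S\|_2\ge\|u_T\|_2$. Also $\|\phi_{S^c}\|_1=2\|u\|_1-\|\phi_S\|_1\le5\|\phi_S\|_1$, so Condition 2 applies.

(b) This is the usual Lasso argument (Bickel et al., 2009). Comparison with $b^*$ gives $\|Xu\|_n^2+\frac23\lambda'\|u_{T^c}\|_1\le\frac43\lambda'\|u_T\|_1$. By (6), $\|u_T\|_1\le k\sqrt{2|T|}\,\|Xu\|_n$, and both bounds follow. ∎

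### A.2. Proofs of Theorem 1 and Proposition 1

*The initial estimate.* We first show that, for any $\lambda_1\ge C_1\lambda$ and $\lambda_2\ge0$, with probability at least $1-Ce^{-L}$,

$$\bar\varepsilon(\hat\theta|\theta^*)+\lambda_1\|\hat\theta-\theta^*\|_1\le C(s\lambda_1^2+\lambda_2j_1).\tag{A.2}$$

Write $\bar\varepsilon=\bar\varepsilon(\hat\theta|\theta^*)$ and $v=\hat\phi-\phi^*$. Compare $\hat\theta$ with $\theta^*$ in (1), and apply Lemma 2(c) to the log-likelihood:

$$\bar\varepsilon+\lambda_1\|\hat\phi\|_1\le C\lambda(\|v\|_1+\|\hat\eta-\eta^*\|_1+\lambda)+\lambda_1\|\phi^*\|_1+\lambda_2j_1 .$$

Condition 3 gives $\|\hat\eta-\eta^*\|_1\le c_0\sqrt{3\bar\varepsilon}$. Hence, for large $C_1$,

$$\bar\varepsilon+\lambda_1\|v_{S^c}\|_1\le3\lambda_1\|v_S\|_1+\Delta,\qquad\Delta=C\lambda^2+2\lambda_2j_1 .$$

If $3\lambda_1\|v_S\|_1\le\Delta$, then (A.2) follows. Otherwise $v$ lies in the cone of Condition 2, so $\bar\varepsilon\le6\lambda_1\|v_S\|_1\le6\lambda_1kc_0\sqrt{s\bar\varepsilon}$, and (A.2) follows again.

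With the tunings of Theorem 1 and $j_1\le s$, this proves (4) for $\hat\theta$. In particular, $A\le Cs\lambda$.

*The pseudo-responses.* For each $l=1,\dots,5$, apply Lemma 3 with $h_i=\omega_i\{Z_l(y,\psi)-\psi_{il}^*\}$. Lemma 1 verifies (i) and (iii). There are at most $p^m5^{m+1}$ entries with $d^2=m+1$, which verifies (ii). Passing from a net to its sphere costs a factor of two. Thus $W_l=(Z_{il}-\psi^*_{il})_{i\le n}$ satisfies

$$|\langle W_l,z\rangle_n|\le C\lambda\big(A+\sqrt{|J|+1}\big)\|z\|_n\qquad\text{for all }J\text{ and }z\in V_J.\tag{A.3}$$

This constant does not depend on $k$ or $C_2$. Taking $J=\emptyset$ gives $\|\tilde\eta-\eta^*\|_2\le C\lambda(A+1)$.

*The contrast.* Let $u=\tilde\delta-\delta^*$ and $\tilde j=\|\tilde\delta\|_0$. By (A.3), for a constant $C_*$,

$$2\langle W_1-W_2,Xu\rangle_n\le\tfrac12\|Xu\|_n^2+C_*\lambda^2(A^2+\tilde j+j_1+1).$$

Take $C_2\ge2C_*$, and compare $\tilde\delta$ with $\delta^*$ in (3). With $\Delta'=C\lambda^2(A^2+j_1+1)$,

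$$\tfrac12\|Xu\|_n^2+\lambda_1\|u_{J_1^c}\|_1+\tfrac12\lambda_3\tilde j\le\lambda_1\|u_{J_1}\|_1+\Delta'.\tag{A.4}$$

If $\lambda_1\|u_{J_1}\|_1>\Delta'$, then Lemma 4(a) applies to $u$. In that case

$$\tfrac12\|Xu\|_n^2\le2\lambda_1\|u_{J_1}\|_1\le2\lambda_1k\sqrt{2j_1}\,\|Xu\|_n,$$

so $\lambda_1\|u_{J_1}\|_1\le8k^2j_1\lambda_1^2$. In either case, the right side of (A.4) is at most $C\Delta'$. Since $\lambda^2A^2\le Cs^2\lambda^4$, (5) follows.

Because $s\lambda^2\le1$, the right side of (5) is at most $Cs\lambda^2$. Condition 3 gives $\|X(\hat\phi_1-\phi_1^*)\|_n^2\le Cs\lambda^2$. The triangle inequality and Lemma 1(c) now give (4) for $\tilde\theta$. ∎

*Proof of Proposition 1.* Apply Lemma 2(b), with $t=3L$, to $h_i=z_i\{Z_l(y,\psi)-\psi^*_{il}\}$, where $z$ is a column of $X$ or the vector of ones. With the pseudo-responses evaluated at $\hat\theta$, Lemma 1(b) and Condition 3 give

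$$|\langle W_l,z\rangle_n|\le C\{\lambda A+\lambda+\bar\varepsilon(\hat\theta|\theta^*)\}\le C(\lambda+s\lambda^2)$$

for all these $z$ and $l$. This bounds the error in $\eta$, and Lemma 4 bounds the error in the contrast. ∎

### A.3. Proof of Theorem 2

Here $L=\log p$. Let $\zeta=c_1\lambda$, where $c_1^2\le1/12$ is a small absolute constant. The constant $c$ in the assumption is chosen afterwards, and making it small forces $n$ and $p$ to be large. Let the entries of $X$ be independent random signs. We identify four events whose intersection has positive probability.

*The design.* With probability at least $0.9$, all $433s$-sparse vectors satisfy $\frac12\|u\|_2^2\le\|Xu\|_n^2\le\frac32\|u\|_2^2$. This is the restricted isometry property of sign matrices, valid for $n\ge Cs\log p$ (Baraniuk et al., 2008). It passes to $\operatorname{diag}(X,X)$.

For $\phi$ in the cone of Condition 2, split $\phi_{S^c}$ into blocks of $432s$ coordinates in decreasing order of magnitude. The $\ell_2$ norms of the blocks after the first sum to at most $6\|\phi_S\|_2/\sqrt{432}$. Hence

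$$\Big(\sum_q\|X\phi_q\|_n^2\Big)^{1/2}\ge\Big(\sqrt{1/2}-6\sqrt{3/864}\Big)\|\phi_S\|_2=\|\phi_S\|_2/\sqrt8 .$$

Also, for each fixed $v\in\{0,1\}^p$ with at most $s$ ones,

$$P(\zeta\|Xv\|_\infty>1/2)\le2n\exp\{-1/(8s\zeta^2)\}\le0.01.\tag{A.5}$$

Let $\theta^0$ have $\phi_1^0=e_1$, $\phi_2^0=0$, $\rho^0=(2,1)$ and $\mu_1=1/2$.

*The term $j\lambda^2$.* Consider binary vectors with $j-1$ ones, all outside the first coordinate. By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a family of them with pairwise Hamming distances at least $(j-1)/2$ and log-cardinality at least $c'jL$, for an absolute $c'>0$. By (A.5) and Markov's inequality, with probability at least $0.98$, half or more of them satisfy $\zeta\|Xv\|_\infty\le1/2$.

For each such $v$, replace $\phi_1^0$ by $e_1+\zeta v$. These parameters belong to the class in the theorem. Their contrasts are separated by at least $\zeta^2j/8$ in squared prediction norm. Their Kullback–Leibler divergences from $\theta^0$ are at most $n\zeta^2j=c_1^2jL$. For small $c_1$, Fano's inequality gives squared error at least a constant times $j\lambda^2$, with probability at least $1/4$.

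*The term $s^2\lambda^4$.* Let $m=\lfloor(s-1)/2\rfloor\ge s/4$ and $r=m\zeta^2\le1/10$. Let $b$ equal $\zeta$ on a uniformly random $m$-subset of $\{2,\dots,p\}$ and zero elsewhere. Define $\theta^b$ by

$$\phi_q^b=\frac{\phi_q^0+b}{\sqrt{1-r}},\qquad\rho_q^b=\frac{\rho_q^0}{\sqrt{1-r}},\qquad\mu_1=\frac12 .$$

It has $|S|\le s$ and $j_1=1$, and it lies in $\Theta$ if $\|Xb\|_\infty\le1/2$. Its contrast $e_1/\sqrt{1-r}$ does not depend on $b$, and is at prediction distance at least $r/2$ from $e_1$.

We can write $y_i=(U_i+x_i^T\phi^0_{q_i})/\rho^0_{q_i}$, with independent uniform labels $q_i$. Here $U_i\sim N(0,1)$ under $\theta^0$, and $U_i\sim N(x_i^Tb,1-r)$ under $\theta^b$. It therefore suffices to compare the laws of $(X,U)$. Gaussian integration shows that the divergence of the mixture over $b$ from the null satisfies $1+\chi^2=E_{b,b'}\Gamma^n$, where $b'$ is an independent copy of $b$ and

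$$\Gamma=E_xF(x^Tb,x^Tb'),\qquad F(z,z')=\frac1{\sqrt{1-r^2}}\exp\Big\{\frac{(z+z')^2}{4(1+r)}-\frac{(z-z')^2}{4(1-r)}\Big\}.$$

If $x$ were standard normal, $x^T(b+b')$ and $x^T(b-b')$ would be independent, and $\Gamma$ would equal $(1-b^Tb')^{-1}$. Replace the at most $s$ relevant signs by normal variables, one at a time. The first three moments agree. The fourth derivatives of $F$ are bounded by $Ce^{z^2+z'^2}$, and all intermediate sums are sub-Gaussian with variance proxy at most $1/10$. By Taylor's theorem and Cauchy–Schwarz, each replacement changes $\Gamma$ by at most $C\zeta^4$. Thus

$$\Gamma\le\exp(2b^Tb'+Cs\zeta^4).$$

The overlap of the two supports is hypergeometric, so its moment generating function is at most the binomial one (Hoeffding, 1963). Hence

$$\log(1+\chi^2)\le\frac{m^2p^{2c_1^2}}{p-1}+Cns\zeta^4\le\frac{p^{5/6}}{p-1}+Cc .$$

For small $c$, the joint total variation distance is at most $0.01$. With probability at least $0.9$ over $X$, the conditional distance is then at most $0.1$. By (A.5), with probability at least $0.9$, the prior mass of $\{\|Xb\|_\infty>1/2\}$ is at most $0.1$.

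Fix $X$ in all four events, and condition the prior on $\|Xb\|_\infty\le1/2$. The distance to the null is at most $0.2$, so every test has an error probability of at least $0.4$. Every estimate therefore has prediction error at least $r/4$, with probability at least $0.4$, under some parameter in the class. Taking the larger of the two lower bounds proves the theorem. ∎

### A.4. Proof of Proposition 2

All $\psi_i^*$ equal $\psi^\circ=(1,1,1+\kappa,1,1/2)$. Let $e_a=(1,1,0,0,0)^T$ and $e_\rho=(0,0,1,1,0)^T$. At $\kappa=0$, the scores in these directions are $U$ and $1-U-U^2$, where $U=y-1\sim N(0,1)$. Thus $e_\rho^TIe_a=-1$ there. By continuity, fix a small $\kappa>0$ with $e_\rho^TI(\psi^\circ)e_a\ne0$. Choose $t_0$ so that $v=e_a+t_0e_\rho$ satisfies $v^TI(\psi^\circ)e_a=0$, and define

$$h(y,\psi)=(a_1,a_2,t_0,t_0,0)\,\nabla\log f_\psi(y).$$

Work on the event (A.2), which has probability at least $0.9$ for large $p_0$. For small $u>0$, multiply $\hat\phi$ by $1-u$ and subtract $ut_0$ from both $\hat\rho_q$. The new point is in $\Theta$, since $\hat\rho$ is close to $\rho^*$ and $\hat\rho_1-\hat\rho_2$ is unchanged. The structure penalty does not increase. Optimality of $\hat\theta$ therefore gives

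$$\frac1n\sum_ih(y_i,\psi_i(\hat\theta))\ge\lambda_1\|\hat\phi\|_1\ge\sqrt{2s}\,\lambda_1-Cs\lambda_1^2 .$$

By Lemma 2(a) with $\alpha=4$ and Markov's inequality, the centered part of the left side is at most $C(n^{-1/2}+s\lambda_1^2)$, outside a further event of probability $0.1$. For the mean part,

$$Eh(y_i,\psi)=-v^TI(\psi^\circ)(\psi-\psi^\circ)+O(\|\psi-\psi^\circ\|_2^2).$$

By the choice of $v$, the linear term depends only on $a_1-a_2$ and $\eta-\eta^*$. The mean part is thus at most $C\mathcal H(\hat\theta)^{1/2}+Cs\lambda_1^2$. Combining these bounds,

$$C\mathcal H(\hat\theta)^{1/2}\ge\sqrt{2s}\,\lambda_1-Cs\lambda_1^2-C\lambda_1 .$$

The right side is at least $\sqrt s\,\lambda_1$ when $s$ is large and $\sqrt s\,\lambda_1$ is small. ∎

### A.5. Proof of Theorem 3

We need a comparison of norms. Related comparisons for location mixtures appear in Doss et al. (2023).

**Lemma 5.** *Let $t$ be the difference of two normal mixtures with at most $Q$ components, means in $[-2K,2K]$ and standard deviations in $[e^{-K},e^K]$. Then*

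$$\|t\|_\infty+\|\partial t\|_\infty+\|\partial t\|_2+\int(1+u^2)|t(u)|\,du\le C(K,Q)\|t\|_2 .$$

*Proof.* By the Sobolev and Cauchy–Schwarz inequalities, the left side is at most $C\|t\|_*$, where

$$\|t\|_*^2=\int(1+u^2)^3\{t^2+(\partial t)^2+(\partial^2t)^2\}\,du .$$

The parameters $\vartheta$ of the two mixtures range over a compact polytope. The map $\vartheta\mapsto t_\vartheta$ is real analytic into the Hilbert space with norm $\|\cdot\|_*$, because Gaussian decay persists for nearby complex parameters. Hence $\|t_\vartheta\|_2^2$ and $\|t_\vartheta\|_*^2$ are analytic.

Suppose that $\|t\|_*\le C\|t\|_2$ fails for every $C$. Then the semianalytic set

$$\{(\vartheta,e):e>0,\ \|t_\vartheta\|_2^2<e\|t_\vartheta\|_*^2\}$$

has a point $(\vartheta_0,0)$ in its closure. By the curve selection lemma (Łojasiewicz, 1965), each point in the closure of a semianalytic set is the endpoint of an analytic arc that otherwise lies in the set. Along such an arc, parameterized by $r\downarrow0$, we have $t_{\vartheta(r)}=r^mt^{(m)}+O(r^{m+1})$ in $\|\cdot\|_*$, for some $m\ge0$ and some nonzero function $t^{(m)}$. The ratio $\|t_{\vartheta(r)}\|_2^2/\|t_{\vartheta(r)}\|_*^2$ then has a positive limit. This contradicts $e(r)\to0$. ∎

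*Upper bound.* A sub-Gaussian union bound and Lemma 4(b) give $A=\|\hat\beta-\beta^*\|_1\le Cs\lambda$, with probability at least $1-Ce^{-L}$. Each $\beta_q-\beta^*$ is supported in $J_1$. Hence some $g^\circ\in\mathcal G_{J_1}$ has $\max_i\|g_i^\circ-g_i^*\|_2\le1/n$ and $d_{g^\circ}^2\le j_1+1$.

We apply Lemma 3. Condition (i) holds for squared loss, and (ii) follows from the sizes of the nets. To the pair $(g^\circ,g')$, with $D=D(g^\circ,g')$, attach

$$h_i(y,\psi)=D^{-1}\big\{t_i(y-\psi)-\langle t_i,\bar g_i\rangle-\langle\partial t_i,\bar g_i\rangle(y-\psi)-\tfrac12\|t_i\|_2^2\big\}.$$

Attach zero to all other pairs. Lemma 5 gives the size and Lipschitz bounds in (iii).

For the mean, let $e=\psi-x_i^T\beta^*$, so that $|e|\le2K$. Taylor expansion of $g_i^*$ in $L^2$ gives

$$Et_i(y_i-\psi)=\langle t_i,g_i^*\rangle-e\langle\partial t_i,g_i^*\rangle+O(e^2\|t_i\|_2).$$

Now use $E(y_i-\psi)=-e$, $\bar g_i=g_i^\circ-t_i/2$ and $\langle\partial t_i,t_i\rangle=0$. This yields

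$$D\,Eh_i=\langle t_i-e\,\partial t_i,\ g_i^*-g_i^\circ\rangle+O(e^2\|t_i\|_2)=O\{\|t_i\|_2(e^2+1/n)\},$$

which verifies (iii). Lemma 3 therefore gives, simultaneously for all $g'$,

$$\mathcal T(g^\circ,g')\ge\tfrac12D^2-CD\lambda(A+d)\ge\tfrac14D^2-C_*\lambda^2(A^2+d_{g^\circ}^2+d_{g'}^2).$$

Take $C_2\ge C_*$, and put $\Delta=C_*\lambda^2(A^2+d_{g^\circ}^2)+\lambda_3d_{g^\circ}^2$. Since $\mathcal T$ is antisymmetric, $\Upsilon(g^\circ)\le\Delta$. Choosing $g'=g^\circ$ in the definition of $\Upsilon(\tilde g)$ gives $\Upsilon(\tilde g)\ge D(g^\circ,\tilde g)^2/4-\Delta$. Hence

$$D(g^\circ,\tilde g)^2\le8\Delta\le C\{(j_1+1)\lambda^2+s^2\lambda^4\}.$$

The triangle inequality and Lemma 5 complete the upper bound.

*Lower bound.* Repeat Section A.3 with $\rho^0=(1,1)$. The design and the testing bounds are unchanged. All parameters used have equal variances and satisfy Condition 4. By Lemma 5, the $L^2$ distance between two centered densities is at least a constant times the difference of their variances.

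In the first family, the variance at $x_i$ is $1+(x_{i1}+\zeta x_i^Tv)^2/4$. Since $|x_{i1}|=1$ and $|\zeta x_i^Tv|\le1/2$, the variances for $v$ and $v'$ differ by at least $\zeta|x_i^T(v-v')|/4$. In the second family, every variance differs from its null value by exactly $r$. The separations in $D$ thus have the same orders as before, and the same lower bound follows. ∎

## References

Agarwal, A., Zhang, T., 2022. Minimax regret optimization for robust machine learning under distribution shift. In: Conference on Learning Theory.

Baraniuk, R., Davenport, M., DeVore, R., Wakin, M., 2008. A simple proof of the restricted isometry property for random matrices. Constr. Approx. 28, 253–263.

Baraud, Y., Birgé, L., Sart, M., 2017. A new method for estimation and model selection: ρ-estimation. Invent. Math. 207, 425–517.

Bickel, P.J., Ritov, Y., Tsybakov, A.B., 2009. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist. 37, 1705–1732.

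Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. Econom. J. 21, C1–C68.

Doss, N., Wu, Y., Yang, P., Zhou, H.H., 2023. Optimal estimation of high-dimensional Gaussian location mixtures. Ann. Statist. 51, 62–95.

Foster, D.J., Syrgkanis, V., 2023. Orthogonal statistical learning. Ann. Statist. 51, 879–908.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Ingster, Y.I., Tsybakov, A.B., Verzelen, N., 2010. Detection boundary in sparse regression. Electron. J. Stat. 4, 1476–1526.

Kennedy, E.H., 2023. Towards optimal doubly robust estimation of heterogeneous causal effects. Electron. J. Stat. 17, 3008–3049.

Khalili, A., Chen, J., 2007. Variable selection in finite mixture of regression models. J. Amer. Statist. Assoc. 102, 1025–1038.

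Khalili, A., Liu, P., Nguyen, H., Ho, N., 2026. Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Li, Y., Yu, C., Zhao, Y., Yao, W., Aseltine, R.H., Chen, K., 2022. Pursuing sources of heterogeneity in modeling clustered population. Biometrics 78, 716–729.

Liu, M., Zhang, Q., Fang, K., Ma, S., 2020. Structured analysis of the high-dimensional FMR model. Comput. Statist. Data Anal. 144, 106883.

Łojasiewicz, S., 1965. Ensembles semi-analytiques. Lecture notes, IHÉS.

Massart, P., 2007. Concentration Inequalities and Model Selection. Springer, Berlin.

Maurer, A., 2016. A vector-contraction inequality for Rademacher complexities. In: Algorithmic Learning Theory. Springer, pp. 3–17.

Nekipelov, D., Semenova, V., Syrgkanis, V., 2022. Regularised orthogonal machine learning for nonlinear semiparametric models. Econom. J. 25, 233–255.

Scott, D.W., 2001. Parametric statistical modeling by minimum integrated square error. Technometrics 43, 274–285.

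Städler, N., Bühlmann, P., van de Geer, S., 2010. ℓ1-penalization for mixture regression models. Test 19, 209–256.

Wang, N., Zhang, X., Mai, Q., 2024. Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. J. Mach. Learn. Res. 25. arXiv:2307.11405.

Zhang, L., Ma, R., Cai, T.T., Li, H., 2020. Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.
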